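# Bayes-Optimal Prototypes of Gaussian Hierarchies in Spherical Dense Hopfield Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense Hopfield network that stores the leaves of a tree of patterns can develop minima near ancestors it has never seen. We determine what these minima compute at a critical degree. Consider a regular tree with fixed branching $b$ and parent–child correlation $q$, above the Kesten–Stigum threshold $bq^2>1$. Store its $o(N^{n/2})$ leaves in $N$ spherical neurons with activation $|x|^n$, where $bq^n=1$. We prove that every ancestor far enough above the leaves has its own attractor. As its height and $N$ grow, this attractor converges to the normalized best linear estimate of the ancestor from the whole training set. For Gaussian patterns, that estimate is the Bayes posterior mean. These attractors are asymptotically degenerate ground states. Up to sign, every other minimum of extensive energy has a macroscopic overlap with a training example. For Gaussian patterns with $n>3$, in an explicit range of depths and heights, an attractor plus white noise is asymptotically indistinguishable from a new example, even given the training set. For binary neurons and patterns, the same linear estimates label metastable clusters at energies close to zero.

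---

***Introduction —*** A generative model sees finitely many examples and is expected to act as if it knew the process behind them. The best it could do is Bayesian inference on that process. Dense associative memories [1, 2] are a good place to ask how close a simple network comes to this standard. Their energy is written down directly from the examples, and they are closely related to diffusion models [3].

Cowsik and Sriram [4] proposed a solvable version of the problem. Patterns are copied with noise down a tree, and only the leaves are stored. For binary neurons they proved that a given unseen ancestor is a local minimum with high probability. Their scaling takes each node to have many more than $N$ children, and the degree and depth to be of order $\log N$. It uses $N^{\Theta(\log N)}$ examples, enough to determine the ancestor exactly.

With a bounded number of children, the data leave each ancestor uncertain. The best estimate then combines its descendants with all of their cousins, each with the right weight. This raises two questions: 1) Can a network that is never told the tree find this estimate, for all levels at once? 2) Is its estimate accurate enough to generate new data?

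We answer both for spherical neurons at one critical degree, in the limit of ancestors far above the leaves. The attractors are the best linear estimates, and so are Bayes-optimal for Gaussian data. The branching and degree are constant, and the number of examples is polynomial. This holds throughout the Kesten–Stigum regime, outside of which no method can estimate distant ancestors [5–7]. For Gaussian data and critical degree above three, the attractors in a range of heights also generate new examples with vanishing total variation error.

We now place this among earlier results. Hierarchical storage and concept formation go back to [8], and dense networks that learn archetypes were analyzed in [9]. Recent studies treat noisy examples in Hopfield-like networks [10], block-correlated patterns [11], exponential activations [12] and parity-check codes [13]. Schimmenti and Ciarchi [14] derive stability criteria for softmax networks on hierarchical data from a convex dual, which we also use. A dense Hopfield measure is known to arise as a posterior when a matching one-pattern teacher network generates the data [15]. In our setting no network generates the data, and one energy solves a different inference problem for each node.

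Several tools come from other areas. Weighted linear estimates on trees appear in [7]. The change-of-root symmetry of our kernel is classical [16]. Lemma 3 contains a tree analogue of Lieb's sharp Hardy–Littlewood–Sobolev inequality [17]. Its proof borrows the use of second variations and refined inequalities from Frank and Lieb [18], and a convexity argument from the theory of stable elliptic solutions [19].

***Model Description —*** We use the tree of [4]. It has depth $h$, the root has $K=b+1$ children, and every other internal node has $b\ge2$. Node $v$ carries a pattern $g^v\in\mathbb R^N$, and its *height* $t$ is its distance to the leaves. In the binary model a child flips each bit of its parent with probability $(1-q)/2$. In the Gaussian model a child is $q$ times its parent plus independent noise. In both, nodes at distance $d$ have correlation $q^d$.

The network stores the $M$ leaves $\xi^\mu$. Its energy is

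$$E(x)=-\sum_{\mu=1}^M|m_\mu(x)|^n,\qquad m_\mu(x)=\frac{\xi^\mu\cdot x}{N}.\tag{1}$$

For even $n$ this is the energy of [4] divided by $N^n$, so an extensive energy is one of order one. Unless stated otherwise, $x$ ranges over the sphere $x\cdot x=N$. Retrieval replaces $x$ by the normalized local field $\sum_\mu \operatorname{sign}(m_\mu)|m_\mu|^{n-1}\xi^\mu$.

Our benchmark is $\hat g^v$, the least-squares linear estimate of $g^v$ from all the leaves, computed with full knowledge of the tree. For Gaussian data it is the posterior mean.

***The Critical Degree and Emergent Minima —*** Suppose $bq^2>1$. The estimation error is uncorrelated with the data, so $\hat g^v$ has the same mean overlap $q^{d(v,\mu)}$ with leaf $\mu$ as the true ancestor. Started there, the network gives that leaf the weight $q^{(n-1)d(v,\mu)}$. At large height, the weight of the same leaf in $\hat g^v$ is proportional to $(bq)^{-d(v,\mu)}$. The two agree when

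$$bq^n=1,\qquad\text{that is,}\qquad n=\frac{\log b}{\log(1/q)}.\tag{2}$$

The Kesten–Stigum condition $bq^2>1$ says exactly that this degree exceeds two.

This calculation identifies approximate fixed points. Theorem 2 shows that they are stable and that they control the landscape. Let $M=o(N^{n/2})$. With high probability, every node above a constant height has a strict local minimum $x^v$ with a basin of constant relative radius. It differs from the normalized $\hat g^v$ by $O((bq^2)^{-t})+o(1)$. As $t$ grows, its overlap with the true ancestor tends to

$$R=\sqrt{\frac{(b+1)(bq^2-1)}{b^2q^2-1}}.\tag{3}$$

For Gaussian data no estimator does asymptotically better. For example, $K=17$ and $q=1/2$ give $n=4$ and $R^2=17/21$.

All these minima approach the ground state energy as their heights grow. The reason is a symmetry: at the degree (2), the energy of the infinite tree does not depend on which vertex is called the root. Up to sign, there are no other minima of extensive energy with small overlap with every example. In particular, no mixture of such prototypes is stable.

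The same degree marks a transition in the ground state (Theorem 7). At any lower degree, the ground state is the estimate of the root. At any higher degree, it has a macroscopic overlap with a training example.

***Generation of New Examples —*** Grow a new branch from $v$ down to the level of the leaves, and call its endpoint $y$. The network can imitate $y$ by outputting $q^tR\,x^v$ plus white noise. A judge who holds the tree and the entire training set is shown one of the two.

Theorem 8 says that the judge's advantage tends to zero. It assumes Gaussian data, $n>3$, the depth range $q^{2h}\sqrt N\to\infty$ used in [4], and $(bq)^t\gg\sqrt N$. At the largest such depths, this covers all heights above roughly $2h/(n-1)$.

The test is demanding, because any fixed angle between the estimate and $\hat g^v$ is detected. Even the average of the correctly labeled descendants of $v$ fails it, unless $v$ is the root.

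***Binary Neurons —*** Theorem 9 returns to binary patterns and binary neurons, again at the degree (2) and for all $bq^2>1$. Consider the states with $E\le-\alpha^n$, for a small constant $\alpha$. Apart from an exponentially small fraction, they split into clusters labeled by a node and a sign. The clusters lie at extensive Hamming distance from one another. For each sufficiently high node, the cluster traps single-spin dynamics for an exponential time, and the local field inside it points approximately along $\pm\hat g^v$.

***Discussion —*** At the critical degree, the high-level "spurious" minima of the spherical network solve a statistical problem. One power law turns the similarity between two patterns into the optimal linear weight for pooling them, at every level of the hierarchy.

The results have limits. The tree is homogeneous, and the degree must be matched to it. We do not classify minima of vanishing energy, or those with a macroscopic overlap with an example. For binary data we prove optimality only among linear estimates. For binary neurons we treat only small $\alpha$. Whether the binary ground states are the weighted majorities $\pm\operatorname{sign}(\hat g^v)$ throughout the Kesten–Stigum regime remains open.

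---

# Supplemental Material

## S1. The Energy Landscape at the Critical Degree

We first fix the model and the notation.

**Definition 1 (Critical Hierarchical Hopfield Model).** Fix an integer $b\ge2$ and $q\in(0,1)$ with $bq^2>1$. Let $T$ be the infinite $(b+1)$-regular tree, with root $o$ and distance $d$, and write $|v|=d(o,v)$. The *nodes* are the vertices with $|v|\le h$. The height is $t(v)=h-|v|$, and the leaves are the nodes of height zero.

The $N$ coordinates of the patterns are independent, and each follows one of two rules.

- *Binary:* the root is uniform on $\{\pm1\}$, and each child independently equals its parent with probability $(1+q)/2$.
- *Gaussian:* the root is standard normal, and each child is $q$ times its parent plus an independent $\mathcal N(0,1-q^2)$ variable.

The leaf patterns are $\xi^\mu$. The energy is (1), with $n>2$ given by (2). Throughout,

$$N\to\infty,\qquad h\to\infty,\qquad \eta:=q^{-h}/\sqrt N\to0 .$$

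We use the constants

$$r=\frac n{n-1},\qquad \theta=q^{n-1}=\frac1{bq},\qquad \rho=q^{n-2}=\frac1{bq^2},\qquad S=\frac{b+1}b,\qquad D=\frac{(1-q^2)\rho}{1-\rho},$$

$$L=S+D,\qquad R=\sqrt{S/L},\qquad \lambda_*=S^{2/n}/R^2,\qquad E_*=-\lambda_*^{n/2}.$$

This $R$ agrees with (3). Since $M=Sq^{-nh}$, the condition $\eta\to0$ means $M=o(N^{n/2})$. Constants $C$ depend only on $b$ and $q$.

For states we write $\langle x,y\rangle=x\cdot y/N$ and $|x|^2=\langle x,x\rangle$, so the sphere is $|x|=1$. The power $u^{n-1}$ means $\operatorname{sign}(u)|u|^{n-1}$, entrywise. For $f\in\mathbb R^M$ let $Xf=\sum_\mu f_\mu\xi^\mu$. The retrieval map is

$$U(x)=Xm(x)^{n-1}\big/\,|Xm(x)^{n-1}|.$$

Let $G_{\mu\mu'}=q^{d(\mu,\mu')}$, $\hat G_{\mu\mu'}=\langle\xi^\mu,\xi^{\mu'}\rangle$ and $\|f\|_G^2=f^\top Gf$. For a node $v$ put

$$k^v_\mu=q^{d(v,\mu)},\qquad f^v=(k^v)^{n-1},\qquad \beta^v=G^{-1}k^v,\qquad \hat g^v=X\beta^v,\qquad R_v=\|\beta^v\|_G .$$

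**Theorem 2 (Optimal Attractors).** In the setting of Definition 1, with either kind of data and spherical neurons, there are constants $t_0,\varepsilon_0>0$ such that the following hold with probability tending to one.

**(a)** Every node $v$ of height $t\ge t_0$ has a strict local minimum $x^v$, and the states $\pm x^v$ are all distinct. Uniformly in $v$,

$$|x^v-\hat g^v/R|+|\langle x^v,g^v\rangle-R|+|E(x^v)-E_*|\le C\rho^t+o(1).$$

From any state within $\varepsilon_0$ of $x^v$, the iterates of $U$ converge to $x^v$ geometrically.

**(b)** We have $\min E=E_*+o(1)$. For each $\varepsilon>0$ there is $\delta>0$ such that every state with $E\le E_*+\delta$ is within $\varepsilon$ of some $\pm x^v$ with $t(v)\ge1/\varepsilon$.

**(c)** For each $\varepsilon>0$ there is $\delta>0$ such that every local minimum with $E\le-\varepsilon$ and $\max_\mu|m_\mu|\le\delta$ equals some $\pm x^v$.

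**(d)** Let $v$ be a given node of height at least $t_0$. Let $y$ be generated from $g^v$ along a new path of $s\ge0$ edges, where $q^{h+s}\sqrt N\to\infty$. Then the iterates of $U$ from $y$ converge to $x^v$.

In (b) and (c), $\delta$ depends only on $\varepsilon$, $b$ and $q$. The proof uses four lemmas, which we state after describing the symmetry of the problem. They are proved in Section S3.

### A. The Boundary of the Tree and Its Symmetry

Let $\partial T$ be the set of infinite rays from $o$. Let $I_w$ be the cylinder of rays through $w$. Define $\nu(I_w)=b^{-|w|}$ for $w\ne o$, so that $\nu$ has total mass $S$. Let $P_j$ average over the cylinders of level $j$, and set

$$A=SP_0+(1-q^2)\sum_{j\ge1}\rho^jP_j.\tag{S1}$$

Then $A1=L$. The kernel of $A$ is $q^{-2(\omega|\omega')}$, where $(\omega|\omega')$ counts the edges shared by two rays. Its quadratic form is

$$Q(F)=\int F\,AF\,d\nu=c_o^2+(1-q^2)\sum_{w\ne o}c_w^2,\qquad c_w=q^{-|w|}\int_{I_w}F\,d\nu.\tag{S2}$$

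We call elements $u\in L^n(\nu)$ *profiles* and elements $F\in L^r(\nu)$ *weights*.

*Change of root.* Let $B_v(\omega)$ be the eventual value of $d(v,w)-d(o,w)$ as $w$ moves along $\omega$. Taking $v$ as the root replaces $\nu$ by $\nu_v=b^{-B_v}\nu$. It multiplies the kernel by $q^{-B_v(\omega)-B_v(\omega')}$. Now replace

$$u\mapsto q^{-B_v}u,\qquad F\mapsto\theta^{-B_v}F .$$

Since $q^n=\theta^r=q\theta=1/b$, this preserves both norms, the form $Q$, the measure $|u|^n\nu$, and the relations $u=AF$ and $F=u^{n-1}$. We call it passing to the *frame of $v$*.

The *prototype profile* $u_v=S^{-1/n}q^{B_v}$ has norm one and is constant in the frame of $v$. In that frame, for $w\ne v$, we have $u_w\le qS^{-1/n}$ on the $b$ branches at $v$ that avoid $w$. These have total mass one, so

$$\|u_v-u_w\|_n\ge(1-q)S^{-1/n}.\tag{S3}$$

By positivity, $\|u_v+u_w\|_n\ge1$ for all $v,w$.

*Leaf vectors.* Identify a profile $u\in\mathbb R^M$ with the function equal to $q^{-h}u_\mu$ on $I_\mu$. Identify a weight $f\in\mathbb R^M$ with the function equal to $\theta^{-h}f_\mu$ on $I_\mu$. These identifications preserve the norms and the pairing. For a node $w$, they give $c_w=q^{t(w)}\,1_w\cdot f$, where $1_w$ indicates the leaves below $w$.

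Writing $w^-$ for the parent of $w$, we have

$$Xf=c_og^o+\sum_{0<|w|\le h}c_w\,(g^w-qg^{w^-}).\tag{S4}$$

In each coordinate the increments are martingale differences of variance $1-q^2$. Hence $\|f\|_G^2$ is the part of (S2) with $|w|\le h$. In particular $G\succeq(1-q^2)I$.

Each of the $b^j$ vertices $j$ levels below a leaf $\mu$ has $c_w=\theta^jf_\mu$. The rest of (S2) is therefore $D\|f\|_2^2$, where $\|\cdot\|_2$ is the Euclidean norm on $\mathbb R^M$. So $A$ acts on leaf vectors as $G+DI$. The vector $k^v$ corresponds to $q^{B_v}$, and $A1=L$ in the frame of $v$ gives

$$(G+DI)f^v=Lk^v,\qquad \|k^v\|_n^n=\|f^v\|_r^r=f^v\cdot k^v=S.\tag{S5}$$

*Stability.* Let $\|u\|_n=1$ and $F=u^{n-1}$. Let $\pi$ be the probability measure $|u|^n\nu$, and put $W(\varphi)=\pi(\varphi^2)+(n-2)\pi(\varphi)^2$. Uniformly over $|\varphi|\le1$, Taylor expansion gives

$$\|F(1+s\varphi)\|_r^2=1+2s\,\pi(\varphi)+\frac{s^2}{n-1}W(\varphi)+O(|s|^3).\tag{S6}$$

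We call $u$ *$\delta$-stable with multiplier $\lambda$* if

$$\|AF-\lambda u\|_n\le\delta\qquad\text{and}\qquad (n-1)Q(F\varphi)\le\lambda W(\varphi)+\delta\quad\text{for all }|\varphi|\le1.\tag{S7}$$

### B. Four Lemmas

**Lemma 3 (Stable Profiles Are Prototypes).** We have $Q(F)\le\lambda_*\|F\|_r^2$ for all weights $F$. For all $\varepsilon,\lambda_0>0$ there is $\delta>0$ with the following property. A profile $u$ of norm one is within $\varepsilon$ of some $\pm u_v$, with $v\in T$, if either

1. $u$ is $\delta$-stable with a multiplier $\lambda\ge\lambda_0$, or
2. $Q(u^{n-1})\ge\lambda_*-\delta$.

Suppose also that $u$ is a leaf vector, with $\max_\mu|u_\mu|\le\delta$ in case 1, or with $\|u^{n-1}\|_G^2\ge\lambda_*-\delta$ in case 2. Then $v$ can be taken to be a node of height at least $1/\varepsilon$.

**Lemma 4 (Concentration).** Each coordinate of $Xf$ has sub-Gaussian norm at most $C\|f\|_G$. The operator norm $\Delta=\|\hat G-G\|_{r\to n}$ tends to zero in probability. Moreover,

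$$|Xf|^2\le(\lambda_*+\Delta)\|f\|_r^2,\qquad \|m(x)\|_n^2\le(\lambda_*+\Delta)|x|^2.\tag{S8}$$

**Lemma 5 (Regression Weights).** For a node $v$ of height $t$,

$$\|L\beta^v-f^v\|_G\le C\rho^t,\qquad \|f^v\|_G^2=LS+O(\rho^t),\qquad R_v=R+O(\rho^t).$$

For the last lemma, fix $v$ and define

$$\ell(u)=\frac{f^v\cdot u}{S},\qquad \Psi(u)=\frac{\hat Gu^{n-1}}{\ell(\hat Gu^{n-1})},\qquad \mathcal B_v=\{u\in\mathbb R^M:\ell(u)=1,\ \|u-k^v\|_n\le\varepsilon_1\}.$$

**Lemma 6 (Contraction).** There are constants $\varepsilon_1,t_0>0$ and $\kappa'<1$ such that the following holds for $t=t(v)\ge t_0$ and $\Delta$ below a constant. The map $\Psi$ sends $\mathcal B_v$ into itself and contracts $\|\cdot\|_n$ by the factor $\kappa'$. Its fixed point $z^v$ satisfies $\|z^v-k^v\|_n\le C(\rho^t+\Delta)$.

### C. Proof of Theorem 2

**(a)** Put $x^v=X(z^v)^{n-1}/|X(z^v)^{n-1}|$. If $m(x)$ is a positive multiple of $u\in\mathcal B_v$, then $m(Ux)$ is a positive multiple of $\Psi(u)$. By (S8) and Hölder's inequality, the maps $x\mapsto m(x)$ and $u\mapsto Xu^{n-1}$ have bounded Lipschitz constants on bounded sets. Lemmas 5 and 6, with (S5), give

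$$|x^v-Xf^v/\sqrt{LS}|+\|m(x^v)-k^v/R\|_n\le C(\rho^t+\Delta).\tag{S9}$$

Lemma 6 also shows that $U^j(x)\to x^v$ geometrically whenever $m(x)$ lies in the cone over $\mathcal B_v$. This includes a ball of constant radius around $x^v$. After increasing $t_0$, (S3) and (S9) show that the $\pm x^v$ are distinct.

Since $-E$ is convex,

$$E(x)-E(Ux)\ge n\,|Xm(x)^{n-1}|\,\big(1-\langle Ux,x\rangle\big).$$

So the energy strictly decreases along each nonconstant orbit. It follows that $x^v$ is a strict local minimum.

The quantities $|L\hat g^v-Xf^v|^2$ and $\langle g^v,Xf^v\rangle$ have means $O(\rho^{2t})$ and $S$. By Lemma 4, each is an average of $N$ independent variables of bounded sub-exponential norm. There are polynomially many nodes, so Bernstein's inequality puts all of them within $o(1)$ of their means. Combining this with (S9) and $E_*=-S/R^n$ proves the stated estimate.

**(b)** By (S8), $E\ge E_*-o(1)$ everywhere, and $x^o$ attains this value up to $o(1)$.

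Suppose $E(x)\le E_*+\delta$. Put $u=m(x)/\|m(x)\|_n$ and $f=u^{n-1}$. Then

$$\sqrt{\lambda_*}-C\delta\le\|m(x)\|_n=\langle Xf,x\rangle\le|Xf|\le\sqrt{\lambda_*+\Delta}.$$

Thus $x$ is within $C\sqrt{\delta+\Delta}$ of $Xf/|Xf|$, and $\|f\|_G^2\ge\lambda_*-C\delta-\Delta$. By case 2 of Lemma 3, for small $\delta$, $u$ is as close as we wish to some $\pm u_v$ of height as large as we wish. The claim follows from (S9).

**(c)** Let $x$ be such a minimum. Define $u$ and $f$ as in (b), and let $\lambda=\|m(x)\|_n^2\ge\varepsilon^{2/n}$. Stationarity gives $Xf=\sqrt\lambda\,x$. Hence $Ux=x$ and $\hat Gf=\lambda u$.

For $f'$ near $f$, the state $x'=Xf'/|Xf'|$ is near $x$, so

$$|Xf'|=f'\cdot m(x')\le\|f'\|_r\|m(x')\|_n\le\sqrt\lambda\,\|f'\|_r .$$

Take $f'=f(1+s\varphi)$ and use (S6). This gives $(n-1)|X(f\varphi)|^2\le\lambda W(\varphi)$ whenever $\varphi$ is constant on the leaf cylinders.

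For a general $|\varphi|\le1$, let $\bar\varphi=P_h\varphi$. Jensen's inequality gives $W(\bar\varphi)\le W(\varphi)$. Splitting (S2) at level $h$ gives

$$Q(f\varphi)\le\|f\bar\varphi\|_G^2+D\|f\|_2^2\le|X(f\bar\varphi)|^2+\Delta+D\|f\|_2^2 .$$

We also have $\|Af-\lambda u\|_n\le\Delta+D\|f\|_n$. The vector norms $\|f\|_2^2$ and $\|f\|_n$ are both at most $\max_\mu|u_\mu|^{n-2}$, and $\max_\mu|u_\mu|\le\delta\varepsilon^{-1/n}$. So $u$ satisfies (S7) with an error that tends to zero with $\delta$ and $\Delta$.

By case 1 of Lemma 3, one of $\pm m(x)$ lies in the cone over $\mathcal B_v$ for some node of height at least $t_0$. Since $Ux=x$, we get $x=\pm x^v$.

**(d)** Each $m_\mu(y)$ is an average of $N$ independent variables with mean $q^sk^v_\mu$ and bounded moments. The Marcinkiewicz–Zygmund inequality gives

$$\mathbb E\|m(y)-q^sk^v\|_n^n\le CMN^{-n/2}\le C\eta^n.\tag{S10}$$

Since $\eta/q^s\to0$, the vector $m(y)$ lies in the cone over $\mathcal B_v$ with high probability. ∎

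### D. Optimality

*The overlap.* For Gaussian data, $\hat g^v$ is the conditional mean of $g^v$ given the leaves. Any estimator $x$ on the sphere therefore satisfies

$$\mathbb E\langle x,g^v\rangle=\mathbb E\langle x,\hat g^v\rangle\le R_v=R+O(\rho^t).$$

By Theorem 2(a), $x^v$ attains this bound asymptotically.

*The threshold.* The leaves depend on $g^v$ only through the vertices at distance $t$ from $v$. By symmetry, the best linear estimate from those vertices is a multiple of their sum. Its squared correlation with $g^v$ is $S/\big(S+(1-q^2)\sum_{j=1}^t(bq^2)^{-j}\big)$. This tends to zero if $bq^2\le1$, which rules out all estimators for Gaussian data. For binary data, the absence of reconstruction when $bq^2\le1$ is the theorem of [6].

*The load.* Averaging over the sphere gives a state with $\sum_\mu m_\mu^2\ge(1-o(1))M/N$. By Hölder's inequality its energy is at most $-(1-o(1))MN^{-n/2}$. So (b) fails for $M\gg N^{n/2}$.

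## S2. Transition, Generation and Binary Neurons

### A. Changing the Degree

**Theorem 7 (Ground State Transition).** Keep the data and scaling of Definition 1, but use a fixed degree $n'>1$ in (1). With probability tending to one, every ground state $x$ on the sphere satisfies the following.

1. If $n'<n$, then $x$ is within $o(1)$ of $\pm\hat g^o/R$.
2. If $n'>n$, then $\max_\mu|m_\mu(x)|\ge|E_*|^{-1/(n'-n)}-o(1)$.

*Proof.* Suppose $n'>n$. Comparison with a normalized leaf, followed by (S8), gives

$$1-o(1)\le\sum_\mu|m_\mu|^{n'}\le\max_\mu|m_\mu|^{n'-n}\,\big(|E_*|+o(1)\big).$$

Suppose $n'<n$, and view $m(x)$ as a function on $\partial T$. Comparison with $x^o$, Hölder's inequality and (S8) give

$$S^{1/n'}/R-o(1)\le\|m(x)\|_{L^{n'}}\le S^{1/n'-1/n}\|m(x)\|_n\le S^{1/n'}/R+o(1).$$

So Hölder's inequality is asymptotically an equality. By uniform convexity of $L^{n/n'}$, the function $|m(x)|$ tends to $1/R$ in measure.

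The same chain shows that the degree-$n$ energy of $x$ tends to $E_*$. By Theorem 2(b) and (S9), $x$ is within $o(1)$ of some $\pm x^v$, and $m(x)$ is within $o(1)$ of $\pm q^{B_v}/R$. If $v\ne o$, then $q^{B_v}\le q$ on a set of mass one. Hence $v=o$. ∎

### B. Generating a New Leaf

**Theorem 8 (Generation in Total Variation).** In Definition 1, take Gaussian data with $n>3$ and $q^{2h}\sqrt N\to\infty$. Let $v$ be a given node whose height $t$ satisfies $(bq)^t/\sqrt N\to\infty$. Let $y$ be generated from $g^v$ along a new path of $t$ edges, and let

$$y'=q^tR\,x^v+\sqrt{1-q^{2t}R^2}\;Z',$$

where $Z'$ is an independent standard Gaussian vector. Then the total variation distance between the conditional laws of $y$ and $y'$, given the training set, tends to zero in probability.

*Proof.* Given the leaves, $y$ has law $\mathcal N\big(q^t\hat g^v,(1-q^{2t}R_v^2)I\big)$. By Lemma 5, the relative entropy between the two conditional laws is

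$$O\big(Nq^{2t}|Rx^v-\hat g^v|^2+Nq^{4t}\rho^{2t}\big).$$

By hypothesis, $\sqrt N(q\rho)^t\to0$, and in particular $t\to\infty$. Also $|\hat g^v|=R+O(\rho^t)+O_P(N^{-1/2})$. Put $x^0=\hat g^v/|\hat g^v|$. By Pinsker's inequality, it suffices to prove that $\sqrt Nq^t|x^v-x^0|\to0$ in probability.

*Reduction to one update.* By Theorem 2(a), $u^0=m(x^0)/\ell(m(x^0))$ lies in $\mathcal B_v$ with high probability. Lemma 6 and the Lipschitz bounds give

$$|x^v-Ux^0|\le C\|z^v-u^0\|_n\le C\|\Psi(u^0)-u^0\|_n\le C|Ux^0-x^0| .$$

So it is enough to bound $|Ux^0-x^0|$.

*The law of one update.* Write $k=k^v$ and $\xi^\mu=k_\mu\hat g^v/R_v^2+\zeta^\mu$. The residuals $\zeta^\mu$ are independent of $\hat g^v$. In each coordinate they have covariance

$$G^\perp=G-kk^\top/R_v^2\preceq G .$$

Therefore $m(x^0)$ is a positive multiple of $k+sZ$. Here $Z\sim\mathcal N(0,G^\perp)$, and $s=R_v^2/(|\hat g^v|\sqrt N)=O_P(N^{-1/2})$.

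Let $f=(k+sZ)^{n-1}$, so that $Ux^0=Xf/|Xf|$. Given $\hat g^v$, the components of the residuals orthogonal to $x^0$ are independent of $Z$. Given $\hat g^v$ and $Z$, the component of $Xf$ orthogonal to $x^0$ thus has mean square norm at most $\|f\|_{G^\perp}^2$. Moreover $\langle Xf,x^0\rangle$ is positive and bounded away from zero with high probability. Hence

$$|Ux^0-x^0|=O_P\big(\|f\|_{G^\perp}\big).$$

*Expansion.* Since $n>3$, we may fix $\gamma$ with $1<\gamma<\min\{2,(n-1)/2\}$. Treating $|sZ_\mu|\le k_\mu/2$ and its complement separately, we get

$$f=f^v+(n-1)s\,k^{n-2}Z+e,\qquad |e_\mu|\le C\big(k_\mu^{n-1-\gamma}|sZ_\mu|^\gamma+|sZ_\mu|^{n-1}\big).$$

We bound the three terms in turn.

First, $G^\perp\beta^v=0$. So Lemma 5 gives $\|f^v\|_{G^\perp}\le C\rho^t$.

Second, let $G_2$ be the entrywise square of $G$, which is positive semidefinite. From $G^\perp\preceq G$ we get $\mathbb E\|k^{n-2}Z\|_G^2\le\|k^{n-2}\|_{G_2}^2$. Let $w_j$ be the $j$th ancestor of $v$, with $w_0=v$. Then $k^{n-2}=\sum_ja_j1_{w_j}$ with $0\le a_j\le\rho^{t+2j}$. For a node $w$ of height $\tau$, the inequality $bq^3>1$ gives

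$$\|1_w\|_{G_2}^2\le Cb^\tau\sum_{i=0}^\tau(bq^4)^i\le C(b^2q^3)^\tau .$$

As $\rho<q$, the triangle inequality yields

$$\|k^{n-2}\|_{G_2}\le Cq^{-t/2}\sum_j(\rho q^{-1/2})^j\le Cq^{-t/2}.$$

Third, at most $Sb^{t+j}$ leaves lie at distance $t+2j$ from $v$. Thus

$$\|k^{n-1-\gamma}\|_r^r\le Sq^{-\gamma rt}\sum_jq^{r(n-1-2\gamma)j}\le Cq^{-\gamma rt}.$$

By Lemma 3, $\|e\|_G\le C\|e\|_r=O_P\big((q^{-t}/\sqrt N)^\gamma+\eta^{n-1}\big)$.

Collecting the three bounds,

$$\sqrt Nq^t\,|x^v-x^0|=O_P\Big(\sqrt N(bq)^{-t}+q^{t/2}+\eta^{\gamma-1}+\sqrt N\eta^{n-1}\Big).$$

Every term tends to zero. For the last one, use $\eta=o(N^{-1/4})$ and $n>3$. ∎

For comparison, the average of the leaves below a node $v\ne o$ has limiting squared correlation $1/(1+D)<R^2$ with $g^v$. It therefore makes a nonvanishing angle with $\hat g^v$. Since $q^t\sqrt N\to\infty$, using it in place of $x^v$ would send the total variation distance to one.

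### C. Clusters on the Hypercube

Let $\Omega_\alpha=\{\sigma\in\{\pm1\}^N:E(\sigma)\le-\alpha^n\}$. The *single-spin walk* proposes a uniformly random flip and accepts it if the state stays in $\Omega_\alpha$.

**Theorem 9 (Binary Neurons).** Take binary data in Definition 1. For each $\varepsilon>0$ there are $\alpha_0,t_1>0$, and for each fixed $\alpha\in(0,\alpha_0)$ there is $c>0$, such that the following holds with probability tending to one. There are sets $\mathcal C_v^\pm\subset\Omega_\alpha$, indexed by a node and a sign, at mutual Hamming distance at least $cN$. For every node $v$ of height at least $t_1$:

1. $\mathcal C_v^\pm$ is nonempty, and at most $e^{-cN}\,\#\mathcal C_v^\pm$ states of $\Omega_\alpha$ belong to none of the sets.
2. Every $\sigma\in\mathcal C_v^\pm$ has normalized local field satisfying $|U(\sigma)\mp\hat g^v/R|\le\varepsilon$.
3. Started uniformly in $\mathcal C_v^\pm$, the walk stays there for $e^{cN/2}$ steps with probability at least $1-e^{-cN/2}$.

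*Proof.* Choose $\varepsilon'$ small compared with $\varepsilon$ and with the bound (S3). Let $\mathcal C_v^\pm$ consist of the $\sigma\in\Omega_\alpha$ whose profile $u(\sigma)=m(\sigma)/\|m(\sigma)\|_n$ is within $\varepsilon'$ of $\pm u_v$. Call the remaining states of $\Omega_\alpha$ *bad*.

By (S8), $\|u(\sigma)-u(\sigma')\|_n\le C|\sigma-\sigma'|/\alpha$ on $\Omega_\alpha$. With (S3), this gives the Hamming separation. Statement 2 follows from (S9) and Theorem 2(a), for $t_1$ large.

*Bad states are rare.* By case 2 of Lemma 3 and by Lemma 4, there is $\chi\in(0,1/4)$, independent of $\alpha$, with the following property. For every bad $\sigma$, the vector $y=Xu(\sigma)^{n-1}$ satisfies

$$|y|^2\le(1-3\chi)\lambda_*,\qquad \langle y,\sigma\rangle\ge\alpha .$$

Let $\mathcal Y$ be the set of these vectors. Sudakov's inequality [20, Thm. 7.4.1] bounds the logarithm of its covering number at radius $\zeta$ by

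$$C\zeta^{-2}\Big(\mathbb E\sup_{y\in\mathcal Y}\sqrt N\langle y,Z\rangle\Big)^2,$$

where $Z$ is standard Gaussian. The expectation is at most $\sqrt N\,\mathbb E\|m(Z)\|_n\le CM^{1/n}=o(\sqrt N)$. So $\mathcal Y$ has a $\zeta$-net of size $e^{o(N)}$ for each fixed $\zeta>0$.

Apply Hoeffding's inequality at each point of the net, with $\zeta$ small. The bad states make up a fraction of the hypercube that is at most

$$\exp\big(-(1+2\chi)N\alpha^2/(2\lambda_*)\big).\tag{S11}$$

*Clusters are large.* Put $y=Xf^v/S^{1/r}$ and $\tau=(1+\chi/4)\alpha/\lambda_*$. Let $\mathbb P_v$ be the product measure on the hypercube with means $\bar\sigma_i=\tanh(\tau y_i)$. Since $z\tanh z-\log\cosh z\le z^2/2$, its relative entropy with respect to the uniform measure is at most

$$N\tau^2|y|^2/2\le N\tau^2(\lambda_*+\Delta)/2 .$$

Next, $|\tanh z-z|^2\le\min(z^2,z^4)$. Lemma 4 and Bernstein's inequality then give $|\bar\sigma-\tau y|\le C\tau^2$ for all $v$ at once. As in (S10), $\|m(\sigma)-m(\bar\sigma)\|_n\to0$ in $\mathbb P_v$-probability, uniformly in $v$. By (S5) and (S8), with $\mathbb P_v$-probability tending to one,

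$$\|m(\sigma)-\tau\lambda_*u_v\|_n\le C\tau(\tau+\rho^{t(v)})+o(1).$$

For $\alpha_0$ small and $t_1$ large, this gives $\mathbb P_v(\mathcal C_v^+)\to1$.

Let $p_v$ be the uniform measure of $\mathcal C_v^+$. The relative entropy is at least $\mathbb P_v(\mathcal C_v^+)\log(1/p_v)-\log2$. Hence

$$p_v\ge\exp\big(-(1+\chi)N\alpha^2/(2\lambda_*)\big).$$

Together with (S11) and the symmetry $\sigma\mapsto-\sigma$, this proves statement 1.

Finally, the walk has a symmetric transition matrix. At every time it therefore gives each state probability at most $1/\#\mathcal C_v^\pm$. To leave the cluster it must visit a bad state. A union bound over time proves statement 3. ∎

## S3. Proofs of the Lemmas

### A. Proof of Lemma 3

We first prove an inequality that prevents a weight from spreading over all scales. We then classify the exactly stable profiles and finish by compactness.

**Lemma 10 (Refined Inequality).** For every weight $F$, we have $|c_w|\le C\|F\|_r$ and

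$$Q(F)\le C\|F\|_r^r\,\sup_w|c_w|^{2-r}.$$

In particular $A:L^r\to L^n$ is bounded.

*Proof.* For $w\ne o$ we have $c_w=\nu(I_w)^{1/r}\bar F_w$, where $\bar F_w$ is the average of $F$ on $I_w$. Hölder's inequality gives the first claim, and it also covers $w=o$.

Let $F^*=\sup_j|P_jF|$. Consider the vertices $w\ne o$ with $|c_w|>\tau$ and $2^j<|\bar F_w|\le2^{j+1}$. Their cylinders lie in $\{F^*>2^j\}$ and have measure greater than $(\tau/2^{j+1})^r$. Cylinders of one level are disjoint. Summing a geometric series over levels, there are at most

$$2\,(2^{j+1}/\tau)^r\,\nu(F^*>2^j)$$

such vertices. Sum over $j$ and apply Doob's maximal inequality to get

$$\#\{w:|c_w|>\tau\}\le C\tau^{-r}\|F\|_r^r .$$

The first claim lets us include the root in this count. Now integrate against $2\tau\,d\tau$ from $0$ to $\sup_w|c_w|$, using $r<2$. Boundedness of $A$ follows from the Cauchy–Schwarz inequality for $Q$. ∎

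**Lemma 11 (Exact Classification).** If $u$ is $0$-stable with a multiplier $\lambda>0$, then $u=\pm u_v$ for some $v\in T$.

*Proof.* We have $AF=\lambda u$ and $Q(F)=\lambda$. Since $\|F\varphi\|_r\le\|\varphi\|_{L^2(\pi)}$, the second condition in (S7) extends to all $\varphi\in L^2(\pi)$.

*Step 1: the sign.* Take $\varphi=\operatorname{sign}u$. The kernel is positive, so $Q(F\varphi)\ge\lambda$. Then (S7) forces $|\pi(\varphi)|=1$. We may therefore assume $u\ge0$, and then $u=AF/\lambda>0$ almost everywhere.

*Step 2: each vertex has at most one unstable branch.* Work in the frame of a vertex $v$. Let $A^\circ=A-SP_0$, with quadratic form $Q^\circ\le Q$. Its kernel is $q^{-2(\omega|\omega')}-1$. This is positive within each of the $b+1$ branches at $v$, and zero between different branches.

Call a branch *unstable* if it supports some $\varphi\in L^2(\pi)$ with

$$(n-1)Q^\circ(F\varphi)>\lambda\pi(\varphi^2).\tag{S12}$$

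Two unstable branches would give a two-dimensional space whose nonzero elements all satisfy (S12). One of these elements has $\pi(\varphi)=0$, which contradicts (S7).

*Step 3: $u$ is constant on the union $J$ of the stable branches at $v$.* Stay in the frame of $v$. Let $\gamma$ be an automorphism of $T$ that fixes $v$ and preserves $J$. Then $\tilde u=u\circ\gamma$ solves the same equation as $u$, and $\tilde u^{n-1}$ has the same integral as $u^{n-1}$. On $J$ we therefore have

$$\lambda(u-\tilde u)=A^\circ\big[(u^{n-1}-\tilde u^{n-1})1_J\big].$$

Put $\varphi=1_J\,(u-\tilde u)_+/u$. Because $n>2$, convexity gives

$$(u^{n-1}-\tilde u^{n-1})_+1_J\le(n-1)F\varphi,$$

with strict inequality wherever $\varphi>0$. Thus $\lambda u\varphi\le(n-1)A^\circ(F\varphi)$, strictly on every branch where $\varphi$ is not almost everywhere zero.

If $\varphi\ne0$, multiplying by $F\varphi$ and integrating gives (S12). This is impossible, since $Q^\circ$ splits over branches and all branches in $J$ are stable. So $u\le u\circ\gamma$ on $J$. Applying this to $\gamma^{-1}$ gives equality.

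These automorphisms act transitively on the cylinders of each level in $J$. Hence every $P_ju$ is constant on $J$. By martingale convergence, so is $u$.

*Step 4: locating the center.* If some vertex $v$ has no unstable branch, Step 3 gives $u=u_v$. Otherwise, draw an arrow from each vertex into its unique unstable branch.

For $\varphi$ supported in a branch $I$, Lemma 10 and Hölder's inequality give

$$Q(F\varphi)\le C\,\pi(I)^{2/r-1}\,\pi(\varphi^2).$$

So unstable branches have $\pi$-mass bounded below. The measure $\pi$ has no atoms, so the arrows cannot follow an infinite ray. Therefore two neighbors $v,v'$ point at each other.

*Step 5: two unknowns.* By Step 3, $u$ equals a constant $y_1$ on the side of $v$, in the frame of $v$. It equals a constant $y_2$ on the side of $v'$, in the frame of $v'$. In the frame of $v$, the two sides have masses $1$ and $1/b$, and $u$ takes the values $y_1$ and $y_2/q$. By (S1) and symmetry,

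$$\lambda y_1=(1+D)y_1^{n-1}+qy_2^{n-1},\qquad \lambda y_2=(1+D)y_2^{n-1}+qy_1^{n-1}.$$

The ratio $y=y_2/y_1$ thus solves

$$qy^n-(1+D)y^{n-1}+(1+D)y-q=0 .$$

By Rolle's theorem, a sum of four distinct real powers has at most three positive zeros. Using $D(1-\rho)=\rho(1-q^2)$, one checks that $q$, $1$ and $1/q$ are zeros. The values $q$ and $1/q$ give $u_v$ and $u_{v'}$.

It remains to exclude $y=1$. Let $\varphi$ be $+1$ on one side and $-1$ on the other, so that $W(\varphi)=1$. Write $q=e^{-a}$. Since $1+D=(1-q^n)/(1-q^{n-2})$,

$$\frac{Q(F\varphi)}\lambda=\frac{1+D-q}{1+D+q}=\frac{(1-q)(1+q^{n-1})}{(1+q)(1-q^{n-1})}=\frac{\tanh(a/2)}{\tanh((n-1)a/2)}>\frac1{n-1}.$$

The last step is strict concavity of $\tanh$ on $(0,\infty)$. This contradicts (S7). ∎

*Proof of Lemma 3.* **Case 1.** Let $u_j$ be $\delta_j$-stable with $\delta_j\to0$ and multipliers $\lambda_j\ge\lambda_0$. It suffices to show that, after changes of root, a subsequence converges in $L^n$ to some $\pm u_v$.

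Put $F_j=u_j^{n-1}$. Since $|Q(F_j)-\lambda_j|\le\delta_j$, we may assume $\lambda_j\to\lambda\in[\lambda_0,\infty)$. By Lemma 10, there are vertices $w_j$ with $|c_{w_j}(F_j)|$ bounded below. In the frame of $w_j$, this coefficient is the integral of $F_j$ over a union of level-one cylinders. Pass to that frame, and move $w_j$ to $o$ by an automorphism. This preserves (S7). Along a subsequence, $F_j$ now converges weakly in $L^r$ to some $F\ne0$.

By (S1), $A$ is a norm limit of finite-rank operators on $L^r$. So $u_j\to u:=AF/\lambda$ in $L^r$, and almost everywhere along a further subsequence. It follows that $F=u^{n-1}$. By Fatou's lemma, $p:=\|u\|_n^n$ lies in $(0,1]$.

Suppose $|\varphi|\le1$ is supported on a set where $u_j\to u$ uniformly. Passing to the limit in (S7) gives

$$(n-1)Q(F\varphi)\le\lambda\Big[\int\varphi^2|u|^n\,d\nu+(n-2)\Big(\int\varphi|u|^n\,d\nu\Big)^2\Big].$$

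By Egorov's theorem and dominated convergence, this holds for all $|\varphi|\le1$. Taking $\varphi=1$ gives $(n-1)p\le p+(n-2)p^2$, so $p=1$.

Almost everywhere convergence and convergence of norms now imply $u_j\to u$ in $L^n$. The limit is $0$-stable, and Lemma 11 applies.

**Case 2 and the inequality.** Let $\bar\lambda=\sup\{Q(F):\|F\|_r=1\}$. This is finite by Lemma 10, and it equals the norm of $A:L^r\to L^n$. Suppose $\|u\|_n=1$ and $F=u^{n-1}$ has $Q(F)\ge\bar\lambda-\delta$.

Both $u$ and $AF/\bar\lambda$ lie in the unit ball of $L^n$. Their pairings with $F$ are at least $1-\delta/\bar\lambda$. By uniform convexity, $\|AF-\bar\lambda u\|_n\to0$ as $\delta\to0$.

Next, add the two inequalities $Q(F(1\pm s\varphi))\le\bar\lambda\|F(1\pm s\varphi)\|_r^2$. Using (S6) with $s=\delta^{1/3}$, we get

$$(n-1)Q(F\varphi)\le\bar\lambda W(\varphi)+C\delta^{1/3}.$$

So case 1 applies to near-maximizers. It follows that $\bar\lambda=Q(u_v^{n-1})=LS^{1-2/r}=\lambda_*$.

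**The height.** Let $u$ be a leaf vector and $f=u^{n-1}$. In case 2, the identity $\|f\|_G^2=Q(f)-D\|f\|_2^2$ gives $\|f\|_2^2\le\delta/D$. So in both cases $\max_\mu|u_\mu|\to0$ as $\delta\to0$.

The $L^n$ norm of $u$ on $I_\mu$ is $|u_\mu|$. On a suitable leaf cylinder, the norm of $u_v$ is at least $S^{-1/n}q^{\max(h-|v|,0)}$. Since $\|u\mp u_v\|_n\to0$, this forces $h-|v|\to\infty$ as $\delta\to0$. ∎

### B. Proof of Lemma 4

For Gaussian data the sub-Gaussian bound is immediate. For binary data, the martingale differences in (S4) are bounded by $2$, and $\sum_{|w|\le h}c_w^2\le\|f\|_G^2/(1-q^2)$. Azuma's inequality gives the bound.

We use the matrix deviation inequality [20, Thm. 9.1.1]. Let $Y$ have $N$ independent isotropic rows of sub-Gaussian norm at most $K_0$. Then, for any set $\mathcal T$,

$$\mathbb E\sup_{z\in\mathcal T}\big|\|Yz\|_2-\sqrt N\|z\|_2\big|\le C_0K_0^2\;\mathbb E\sup_{z\in\mathcal T}|Z\cdot z|,$$

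where $Z$ is standard Gaussian and $C_0$ is an absolute constant.

Take the $i$th row to be $G^{-1/2}(\xi_i^\mu)_\mu$, and take $\mathcal T=\{G^{1/2}f:\|f\|_r\le1\}$. The expectation on the right is $\mathbb E\|G^{1/2}Z\|_n\le CM^{1/n}$, because $G$ has unit diagonal. Therefore

$$\mathbb E\sup_{\|f\|_r\le1}\big||Xf|-\|f\|_G\big|\le C\eta\to0 .$$

By Lemma 3, $\|f\|_G^2\le\lambda_*$ on this ball. So $f^\top(\hat G-G)f\to0$ uniformly on it, in probability. Polarization gives $\Delta\to0$.

The first bound in (S8) follows from $|Xf|^2=f^\top\hat Gf$ and Lemma 3. The second is its dual. ∎

### C. Proof of Lemma 5

By (S5), $L\beta^v-f^v=DG^{-1}f^v$. Let $w_j$ be the $j$th ancestor of $v$, with $w_0=v$. Then $f^v=\sum_ja_j1_{w_j}$ with $0\le a_j\le\theta^{t+2j}$.

By (S4), $G\succeq(1-q^2)q^{2t(w)}1_w1_w^\top$ for each node $w$. This implies $\|G^{-1}1_w\|_G\le Cq^{-t(w)}$. Hence

$$\|G^{-1}f^v\|_G\le C\sum_{j\ge0}\theta^{t+2j}q^{-t-j}\le C\rho^t .$$

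Again by (S5), $\|f^v\|_G^2=LS-D\|f^v\|_2^2$, where

$$\|f^v\|_2^2=\sum_\mu(\rho/b)^{d(v,\mu)}\le S\rho^t .$$

The estimate for $R_v$ follows from the triangle inequality. ∎

### D. Proof of Lemma 6

Write $k=k^v$ and $\Phi(u)=\hat Gu^{n-1}$, so that $\Phi'(u)z=(n-1)\hat G(|u|^{n-2}z)$. For $u\in\mathcal B_v$, Hölder's inequality gives

$$\big\|(|u|^{n-2}-k^{n-2})z\big\|_r\le C\varepsilon_1^{\min(1,n-2)}\|z\|_n .$$

Also $\|k^{n-2}z\|_n\le\rho^t\|z\|_n$. Put $\epsilon=\varepsilon_1^{\min(1,n-2)}+\rho^t+\Delta$. By (S5), with errors measured in $\|\cdot\|_n$,

$$\Phi(u)=Lk+O(\epsilon),\qquad \Phi'(u)z=(n-1)(G+DI)(k^{n-2}z)+O(\epsilon\|z\|_n).$$

In the frame of $v$, the map $z\mapsto(G+DI)(k^{n-2}z)$ is $A$, and $\ell$ is $P_0$. Each $P_j$ is a contraction of $L^n$. So (S1) shows that $A$ preserves the kernel of $P_0$ and has norm at most $D$ there. For $\ell(z)=0$, the quotient rule then gives

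$$\|\Psi'(u)z\|_n\le(\kappa+C\epsilon)\|z\|_n,\qquad \kappa=\frac{(n-1)D}L .$$

With $q=e^{-a}$ and $b=e^{na}$,

$$\kappa=(n-1)\frac{b(1-q^2)}{b^2q^2-1}=\frac{(n-1)\sinh a}{\sinh((n-1)a)} .$$

Since $\sinh$ is strictly convex on $(0,\infty)$ and $n>2$, we have $\kappa<1$.

Choose $\varepsilon_1$ small, and then $t_0$ large and $\Delta$ small, so that $\kappa+C\epsilon\le\kappa':=(1+\kappa)/2$. The set $\mathcal B_v$ is convex, so $\Psi$ contracts distances on it by $\kappa'$.

By (S5), $\|\Psi(k)-k\|_n\le C(\rho^t+\Delta)$. After increasing $t_0$ and decreasing the bound on $\Delta$, this is at most $(1-\kappa')\varepsilon_1$. So $\Psi$ maps $\mathcal B_v$ into itself. Banach's fixed point theorem gives $z^v$ and the stated bound. ∎
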